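# A SQUARE-ROOT LAW FOR POMDPS WITH PARTIAL ONLINE STATE INFORMATION AND PERSISTENT STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a POMDP with partial online state information (OSI), the state has $d$ coordinates and the agent reads $q$ of them per step. Learning is known to be intractable for every $q<d$, because the state can change before successive reads add up. How many queries are needed if some action leaves the state unchanged with probability at least $p$? We determine the answer up to absolute constants for all $d$ and $p$. With $\lambda=\ln(1/p)$, the threshold for polynomial sample complexity is $\sqrt d\,\min\{\lambda,\sqrt\lambda\}$. Thus, for any fixed $p\in(0,1)$, order $\sqrt d$ queries are necessary and sufficient, although the state may almost never survive a pass over its coordinates. If that action has a time-invariant kernel, the picture changes at exactly $p=1/2$: one query suffices above this value, and the threshold is $1+\sqrt{d\ln((1-p)/p)}$ at and below it. The learner is classical, but its analysis uses quantum search.

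## 1 INTRODUCTION

Learning in partially observable Markov decision processes (POMDPs) can require exponentially many episodes (Krishnamurthy et al., 2016). Shi, Liang and Shroff (2023) asked whether access to part of the latent state helps. In their model of **partial online state information**, the state is a vector of $d$ sub-states, such as the conditions of $d$ wireless channels, and the agent chooses $q$ of them to read at each step. They proved an exponential lower bound for every $q<d$. They also studied two special classes, one with independent sub-states and one with revealing side observations.

Their lower bound defeats the obvious remedy of reading different coordinates at different steps. It does so by redrawing the state at every step. Many systems have inertia: if the agent waits, the state has some chance of staying put. Persistence of this kind requires neither independence nor an additional sensor.

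The direct way to use it is to wait while reading all coordinates in turn. If the state stays with probability $p=e^{-\lambda}$ per step, this pass is undisturbed with probability $p^{\lceil d/q\rceil-1}$. That exceeds $1/2$ only if $q\gtrsim\lambda d$, and never if $p\le 1/2$ and $q<d$. This leaves the following question.

**How many queries per step are needed before partial OSI from different steps can replace full OSI?**

**Our Contributions:** Let
$$q_\star(d,p)=\sqrt d\,\min\{\lambda,\sqrt\lambda\},\qquad \lambda=\ln(1/p).$$

**First,** we prove a **lower bound** (Theorem 1). If $q<d$ and $q\le q_\star/200$, learning with $A$ actions and horizon $H$ needs $\Omega((A-1)^{H-1}/\epsilon^2)$ episodes. For $p>1/2$, waiting applies an invertible matrix and cannot erase information. We construct a process that nevertheless keeps one bit perfectly hidden for arbitrarily long.

**Second,** we prove a **matching upper bound** (Theorem 2). If $q\ge Cq_\star$, the sample complexity is polynomial. For a slowly changing state, the agent therefore needs order $\sqrt d$ reads per lifetime of the state, whereas the direct pass needs order $d$.

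**Third,** we determine the threshold when waiting has a **time-invariant kernel** (Theorem 3). In particular, one query per step suffices if and only if $p>1/2$, for every $d\ge2$.

Appendix A discusses related work and the origins of the tools used.

## 2 Problem Formulation

### 2.1 The Episodic POMDP with Partial OSI

We use the model of Shi et al. (2023), writing $q$ for their $\tilde d$. States lie in $\Sigma^d$ for a finite alphabet $\Sigma$, and $S=|\Sigma|^d$. Throughout, $1\le q<d$.

At step $h=1,\dots,H$, the agent chooses a set $Q_h$ of $q$ coordinates and sees the restriction $o_h$ of the state $x_h$ to $Q_h$. It then chooses one of $A$ actions $a_h$ and receives a known reward $r_h(Q_h,o_h,a_h)\in[0,1]$. The next state is drawn from $\mathbb P_h(\cdot\mid x_h,a_h)$. The kernels and the initial law are unknown.

### 2.2 Persistent States

**Class 1.** ***($p$-persistent POMDPs)*** *There is a designated action,* hold, *with $\mathbb P_h(x\mid x,\mathrm{hold})\ge p$ for all $h$ and $x$.*

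**Class 2.** ***(Stationary hold)*** *In addition, the kernel of* hold *does not depend on $h$.*

Here $0<p<1$. Nothing is assumed about the other actions, or about where the state goes when it moves. The agent is not told whether it has moved.

A **probe** of length $L$ is a function of $L$ consecutive states, written as a finite sum of terms. Each term depends on a fixed set of at most $q$ coordinates of each state. The **weight** of the probe is the sum of the sup norms of its terms.

### 2.3 Performance Metric

Policies may choose queries and actions using the whole history. A policy $\pi$ is $\epsilon$-optimal if its expected total reward satisfies $V^\pi\ge V^*-\epsilon$, where $V^*$ is the maximum over all such policies. To *learn* a class is to output an $\epsilon$-optimal policy with probability at least $2/3$ in each of its models.

A class is **tractable** at $(d,q,p)$ if it can be learned in $(2|\Sigma|AH/\epsilon)^{c}$ episodes for all $\Sigma,A,H$ and $\epsilon\in(0,1)$, where $c$ depends only on $(d,q,p)$. We count episodes only, not computation. The letter $C$ denotes a sufficiently large absolute constant.

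## 3 Perils of Too Few Queries: A Lower Bound

**Theorem 1.** ***(Intractability)*** *Let $q\le q_\star(d,p)/200$. For every $H\ge3$ there is an alphabet such that the following hold for all $A\ge3$.*

1. *For every $\epsilon\le1/12$, learning Class 1 needs at least $(A-1)^{H-1}/(216\epsilon^2)$ episodes.*
2. *Suppose that every action must keep the state with probability at least $p$. Learning still needs $(A-1)^{H-1}/2$ episodes at accuracy $\epsilon=\kappa^{H-1}/12$, for some $\kappa=\kappa(d,q,p)\in(0,1)$.*

Both statements rule out tractability: fix $H>c+1$ and let $A$ grow. The alphabet has size $2H+2$ when $p<1/3$, and size $2^{O(H)}$ otherwise.

### 3.1 Key Proof Ideas for Theorem 1

The complete proof is in Appendix B.

**Idea I (Hiding one bit suffices):** Suppose that two disjointly supported laws look identical to an agent that keeps holding. They can then encode whether the agent has so far followed a secret action sequence.

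**Idea II (Erasing the bit):** For small $p$, we store the bit as a parity. A dual polynomial for OR supplies a noise distribution with a large atom at zero. Adding this noise erases the parity exactly, even after $q$ coordinates have been read.

**Idea III (Relaying the bit):** For $p>1/2$, erasure is impossible. Instead, paths that move write into a fresh register, and their observations cancel the evidence left by paths that stay. The new register is concealed in the same way by the next one.

## 4 Tractability under Partial OSI and Persistent States

**Theorem 2.** ***(Sample complexity)*** *If $q\ge Cq_\star(d,p)$, Algorithm 1 learns Class 1 in*
$$\tilde O\big(d^{O(d)}A^{O(d/q)}S^7H^7/\epsilon^2\big)$$
*episodes.*

The factor $d^{O(d)}$ is polynomial in $S$ whenever $|\Sigma|\ge d$. The order $d/q$ of the exponent of $A$ cannot be improved (Appendix B.4).

Call a class **$(L,B)$-decodable**, with $B\ge1$, if the following holds. For each model, each $h\le H-L+1$ and each $f:\Sigma^d\to[-1,1]$, some probe $F$ of weight at most $B$ satisfies
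$$\mathbb E[F(x_h,\dots,x_{h+L-1})\mid x_h=x,\ \text{hold throughout}]=f(x)\quad\text{for all }x.$$
The probe may depend on the unknown model, since it is used only in the analysis.

Let $P_\theta^{\pi,h}$ be the trajectory law in model $\theta$ when the agent follows $\pi$ for $h-1$ steps and then chooses queries and actions uniformly. Set
$$U=A\tbinom dq,\quad \Lambda=U^LB,\quad \xi=\frac{\epsilon}{14U\Lambda H^2S^2},\quad K=\lceil HS\log_2(1/\xi)\rceil+2.$$

**Algorithm 1** Optimistic Elimination

> Start with all models in the class. For $k=1,\dots,K$:
>
> *Step-1:* Choose a surviving model $\theta_k$ and a policy $\pi_k$ that maximize $V_{\theta}^{\pi}$.
>
> *Step-2:* For each $h$, estimate the true law $P_*^{\pi_k,h}$ within $\ell_1$ distance $\xi/2$.
>
> *Step-3:* Discard every model whose law is farther than $\xi/2$ from one of these estimates.
>
> Finally, evaluate each $\pi_k$ within $\epsilon/4$ and return the best.

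**Proposition 1.** *Algorithm 1 learns any closed $(L,B)$-decodable class in $\tilde O(S^7H^7AU^{2L+2}B^2/\epsilon^2)$ episodes.*

The proof is in Appendix C. Appendix D establishes decodability using two ideas.

**Idea I (Check a guess of the state):** Part of the query budget assembles a guess $y$. The rest checks whether the current state equals $y$. This is a search for a disagreeing coordinate, so quantum search provides a polynomial of degree $O(\sqrt d)$ for it. Unitarity keeps the polynomial bounded even if the state changes during the check.

**Idea II (Charge the first arrival):** Each round that starts away from $y$ receives a small weight. We group paths by their first arrival at $y$. The errors then form a geometric series, and the decoding matrix is diagonally dominant after rescaling.

## 5 Tractability under Partial OSI and a Stationary Hold Action

With a stationary kernel, the agent can vary the time it waits between reads and extrapolate to zero waiting time.

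**Theorem 3.** ***(Transition at one half)*** *For $p>1/2$, Class 2 is tractable for every $q\ge1$. For $p\le1/2$, let $\ell=\ln((1-p)/p)$. Then Class 2 is tractable if $q\ge C(1+\sqrt{d\ell})$, and intractable if $q\le\max\{1,\sqrt{d\ell}/10\}$.*

The proof is in Appendix E. At $p=0.9$, for example, a stationary hold action needs one query, while a time-varying one needs order $\sqrt d$.

**Remark 1.** *This separation requires a growing alphabet. For fixed $\Sigma$ and $p>1/2$, one query makes Class 1 learnable in $\mathrm{poly}(A,H,1/\epsilon)$ episodes (Appendix E.3).*

## 6 Discussion and Conclusion

Any fixed amount of persistence reduces the number of queries needed for tractability from $d$ to order $\sqrt d$. Theorems 1–3 give the dependence on $p$ up to absolute constants, with and without stationarity.

We have not optimized the powers of $S$ and $H$. Also, when every action is persistent, Theorem 1 uses an accuracy that is exponentially small in $H$. Whether that subclass needs exponentially many episodes at constant accuracy, throughout the same range of $q$, remains open.

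## A More Related Work

The closest work is Shi et al. (2023), whose combination lock we adapt. Liu et al. (2022) and Chen et al. (2023a;b) study POMDPs that are assumed to be multi-step revealing. Our question is when persistence forces such a property. Sharan et al. (2017) study identifiability of hidden Markov models from short windows under other structural conditions. Novikov (2026) studies values and strategies in POMDPs whose state freezes with a given probability.

Proposition 1 adapts known methods to the order of queries and actions in this model. It combines optimistic elimination (Jiang et al., 2017; Liu et al., 2022), value link functions (Uehara et al., 2022) and barycentric spanners (Awerbuch and Kleinberg, 2008).

Lemma 2 is a variant of the dual polynomial for OR (Špalek, 2008), with signs arranged to equal parity. Bogdanov et al. (2016) connect approximate degree with secret sharing. Refreshing shares against a moving observer is the subject of proactive secret sharing (Herzberg et al., 1995).

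Polynomials were extracted from quantum algorithms by Beals et al. (2001), used in this way for upper bounds by de Wolf (2008), and put in block-multilinear form by Aaronson and Ambainis (2015). Appendix E is analogous to zero-noise extrapolation (Temme et al., 2017).

## B Proof of Theorem 1

A **$p$-hiding pair of length $H$** consists of kernels $P_1,\dots,P_{H-1}$ on some finite $\Gamma^d$, with diagonal entries at least $p$, and two initial laws $\mu^\pm$. The laws must have disjoint supports and give the same expectation to every probe of length $H$. By linearity, it suffices to check products $\prod_t f_t(x_t)$ in which each factor depends on $q$ coordinates.

### B.1 From a Hiding Pair to a Hard Instance

**Lemma 1.** *Suppose that such a pair exists, with $H\ge3$. Let $A\ge3$, $0<\gamma\le1/4$ and $0<\kappa\le1$. There is a family in Class 1, with alphabet size $H|\Gamma|+2$, that needs $(A-1)^{H-1}/(24\gamma^2)$ episodes at accuracy $\epsilon=\gamma\kappa^{H-1}/3$. Every action keeps the state with probability at least $(1-\kappa)p$. If the $P_t$ coincide, the family lies in Class 2.*

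*Proof.* A state $(j,x)$ consists of $x\in\Gamma^d$ and a stamp $j\in[H]$ written in every coordinate. There are also two constant vectors, *win* and *lose*. These and all unused vectors are absorbing. The only reward is $1$ for observing *win* at step $H$.

Each model is indexed by a sequence $\theta$ of $H-1$ non-hold actions, and starts at $(1,x)$ with $x\sim\mu^+$. At step $h$, hold keeps the stamp and applies $P_{\max\{1,h-j+1\}}$ to $x$. A non-hold action $a$ *succeeds* if $j=h$, $x\in\operatorname{supp}\mu^+$ and $a=\theta_h$. It acts as follows.

- If $h<H-1$, it sets the stamp to $h+1$. It redraws $x$ from $\mu^+$ on success and from $\mu^-$ otherwise.
- If $h=H-1$, it leads to *win* with probability $1/2+\gamma$ on success and $1/2$ otherwise. The remaining probability goes to *lose*.

Finally, each non-hold action is independently and silently replaced by hold with probability $1-\kappa$. The null model, indexed by $0$, starts from $\mu^-$ and has no successful actions.

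Fix the queries and the effective actions. While these actions follow $\theta$, the observations come from independent draws of $\mu^+$, so they have their null law. If the first deviation is a wrong non-hold action, the two models agree afterwards. If it is a hold, the hiding property covers the ensuing run of holds. The next non-hold action then fails because the stamp is stale, and no later action succeeds. So the observation laws differ only if the effective actions are exactly $\theta$, and then only in the last coin.

An adaptive policy multiplies both trajectory probabilities by the same factor. Hence, pointwise,
$$|P_\theta^\pi-P_0^\pi|\le2\gamma P_0^\pi\,\mathbf 1\{a_{1:H-1}=\theta\}.\tag{1}$$
Moreover, $V_\theta^\pi=V_0^\pi+\gamma\kappa^{H-1}w_\theta(\pi)$. Here $w_\theta(\pi)$ is the probability that $\pi$ plays $\theta$ when shown independent draws from $\mu^-$ with current stamps. Thus $\sum_\theta w_\theta(\pi)\le1$.

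We have $V_0^\pi\le\kappa/2$, with equality for the policy that always plays $\theta$. An $\epsilon$-optimal policy must therefore have $w_\theta\ge2/3$, which is possible for at most one $\theta$.

Let $N=(A-1)^{H-1}\ge4$. By (1), the KL divergence of one episode from the null model to model $\theta$ is at most
$$\sum (P_0^\pi-P_\theta^\pi)^2/P_\theta^\pi\le8\gamma^2P_0^\pi(a_{1:H-1}=\theta).$$
The chain rule and the inequalities of Pinsker and Jensen bound the average success probability after $n$ episodes by $1/N+2\gamma\sqrt{n/N}$. For this to reach $2/3$, we need $n\ge N/(24\gamma^2)$. □

### B.2 Erasing the Bit

Let $\chi(e)=(-1)^{|e|}$ on $\mathbb F_2^d$, and let $\delta_y$ denote the point mass at $y$. For a given $k$, write $\phi\equiv\psi$ if two signed measures have the same marginals on every set of $k$ coordinates.

**Lemma 2.** *For $1\le k<d$, some distribution $\nu$ on $\mathbb F_2^d$ satisfies $\chi\nu\equiv0$ and $(1-\nu(0))/\nu(0)\le e^{100k^2/d}$.*

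*Proof.* First suppose that $k^2<d$. Let $b$ be the largest odd integer at most $(d-1)/k^2$, so $b\ge d/(6k^2)$. Put $w_j=1+bj^2$ for $0\le j\le k$. Every polynomial $g$ of degree at most $k$ satisfies
$$g(0)=\sum_j c_jg(w_j),\qquad c_j=\prod_{i\ne j}\frac{w_i}{w_i-w_j}.$$
The sign of $c_j$ is $(-1)^j$, and
$$c_0=\prod_{i=1}^k\Big(1+\frac1{bi^2}\Big),\qquad |c_j|=\frac{2c_0\,k!^2}{w_j(k-j)!(k+j)!}\le\frac{2c_0}{bj^2}\quad(j\ge1).$$
Hence $\sum_j|c_j|\le e^{\pi^2/(2b)}\le e^{5/b}\le e^{30k^2/d}$.

Give $0$ mass $1$, spread mass $|c_j|$ uniformly over the vectors of weight $w_j$, and normalize. Since $b$ is odd, $(-1)^{w_j}|c_j|=-c_j$. The average of a function of $k$ coordinates over weight $w$ is a polynomial in $w$ of degree at most $k$. The interpolation identity therefore gives $\chi\nu\equiv0$.

Now let $k^2\ge d$. If $k\ge d/8$, the uniform distribution works. Otherwise put $s=\lfloor d/(4k)\rfloor$ and $r=\lceil k/s\rceil$. Then $r\le2k/s\le16k^2/d$ and $r(s^2+1)\le d$. On each of $r$ disjoint blocks of size $s^2+1$, use an independent copy of the construction above with degree $s$ and $b=1$. Set the remaining coordinates to zero. Any $k$ coordinates meet some block in at most $s$ places, so $\chi\nu\equiv0$. Also $\nu(0)\ge(1+e^5)^{-r}\ge e^{-96k^2/d}$. □

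**Lemma 3.** *If $100q^2/d\le\ln((1-p)/p)$, binary $p$-hiding pairs of every length exist, with a single kernel.*

*Proof.* Take $\nu$ from Lemma 2 with $k=q$, so $\nu(0)\ge p$. Let $P(x,y)=\nu(x+y)$, and let $\mu^\pm$ be uniform on the two parity classes. Their difference is proportional to $\chi$. For every $y$ and every function $f$ of $q$ coordinates,
$$\sum_x\chi(x)f(x)P(x,y)=\chi(y)\sum_e\chi(e)\nu(e)f(y+e)=0.$$
So the difference vanishes after the first observation and transition. □

### B.3 Relaying the Bit

**Lemma 4.** *If $p\ge1/3$ and $q\le\lambda\sqrt d/160$, then $p$-hiding pairs of every length $H$ exist, with $|\Gamma|=4^H+1$.*

*Proof.* Put $p_0=1/50$, $n=\lceil\ln(50)/\lambda\rceil\le6/\lambda$ and $k=2nq$. Then $100k^2/d<\ln2$, so Lemma 2 gives $\nu$ with $\nu(0)\ge1/3$. We build a chain that withstands $k$ queries per stage, and then stretch each stage over $n$ steps.

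**Step 1 (A signed measure that imitates zero).** Define
$$\phi_+=\delta_0,\qquad\phi_-=\chi\nu/\nu(0)-\delta_0,\qquad\alpha=\sum_{j\ge0}2^{-j}\nu^{*j},$$
where $*$ is convolution. Then $\phi_\pm\equiv\pm\delta_0$ and $0\le\chi\phi_\pm\le3\nu$. Also $\nu\le\alpha*\nu\le2\alpha$. Since $\chi\nu^{*j}=(\chi\nu)^{*j}$, we have $\chi\alpha\equiv\delta_0$.

A *register* is an element of $\mathbb F_2^d\times\mathbb F_2^d$, whose $i$-th coordinate consists of both $i$-th bits. Put $m=-\phi_-$ and $u=m\otimes(\chi\alpha)$. Then
$$u\equiv\delta_0,\qquad u(0)=0,\qquad\|u\|_1\le4.$$
Let $Z=\operatorname{supp}u\cup\{0\}$. For $s\in\{+,-\}$ and $y=(e,x)\in\operatorname{supp}u$, define
$$\psi_{0,s}=m\otimes\phi_s,\qquad\psi_{y,s}=u(y)\,\delta_e\otimes\phi_{-s}(\,\cdot+x).$$
Each of these measures has the sign of $u$ wherever it is nonzero. Furthermore,
$$\psi_{y,s}\equiv s\,(\delta_0-u)(y)\,\delta_y\quad(y\in Z),\qquad\sum_{y\in Z}|\psi_{y,s}|\le|m|\otimes(3\nu+3\alpha*\nu)\le12|u|.\tag{2}$$

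**Step 2 (The stages).** A state is either a list in $Z^H$ or an absorbing state $\dagger$, marked in every coordinate. Unused vectors are also absorbing. The *level* of a list is the index of its last nonzero register, or $0$ if there is none. For $t<H$, the stage kernel $R_t$ acts as follows.

- A state of level greater than $t$ is fixed.
- A state of level less than $t$ stays with probability $p_0$ and otherwise goes to $\dagger$.
- A state $(r,z,0,\dots,0)$ of level $t$, where $r\in Z^{t-1}$, stays with probability $p_0$. For $y\in Z$ and $w\in\operatorname{supp}u$, it moves to $(r,y,w,0,\dots,0)$ with probability $p_0|u(w)|\,\psi_{y,\operatorname{sign}u(w)}(z)/u(z)$. Otherwise it goes to $\dagger$.

The moving probabilities are nonnegative, and by (2) their sum is at most $48p_0$. Thus $R_t$ is stochastic.

**Step 3 (Exact cancellation).** Let $s_1,\dots,s_H$ be the resulting chain, and let each $f_t$ depend on at most $k$ coordinates. We claim that, for each $t$ and $r\in Z^{t-1}$, starting $s_t$ from $\delta_r\otimes u$ or from $\delta_r\otimes\delta_0$ gives the same expectation to $\prod_{i\ge t}f_i(s_i)$. Later registers start at zero, and expectations are extended linearly to signed measures.

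For $t=H$, this is $u\equiv\delta_0$. Assume the claim at $t+1$, and abbreviate $(r,y,w,0,\dots,0)$ to $(y,w)$. Let $g(x)$ be the expectation of $\prod_{i>t}f_i(s_i)$ given $s_{t+1}=x$, minus its value at $x=\dagger$. The subtracted constant contributes equally to both sides, because $u\equiv\delta_0$.

Since $u$ has total mass one, the induction hypothesis gives $\sum_wu(w)g(y,w)=g(y,0)$. By (2),
$$\begin{aligned}
\sum_z u(z)f_t(z,0)(R_tg)(z,0)
&=p_0\sum_yu(y)f_t(y,0)g(y,0)\\
&\quad+p_0\sum_y(\delta_0-u)(y)f_t(y,0)\sum_wu(w)g(y,w)\\
&=p_0f_t(0,0)g(0,0).
\end{aligned}$$
The last expression equals $f_t(0,0)(R_tg)(0,0)$, because $(0,0)$ has level less than $t$. This proves the claim.

The measure $\delta_0-u$ is nonzero and has total mass zero. Let $\mu^\pm$ be its normalized positive and negative parts, placed in the first register. By the claim at $t=1$, they agree on all the products above.

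**Step 4 (Stretching time).** Write $R_t=p_0I+(1-p_0)R'_t$. The kernel $R'_t$ moves every state that it does not fix to a state that it fixes. Replace stage $t$ by $n$ steps of $\rho I+(1-\rho)R'_t$, where $\rho=p_0^{1/n}\ge p$. Their product is $R_t$, so the states $s_t=x_{(t-1)n+1}$ form the chain of Step 3.

The state changes at most once in each window of $n$ steps. Given the $s_t$, the path can be generated by switching from $s_t$ to $s_{t+1}$ at independent truncated geometric times. The law of these times does not depend on the $s_t$, and the switch has no effect if $s_t=s_{t+1}$.

For fixed switching times, a product of functions of $q$ coordinates per step becomes a product $\prod_tf_t(s_t)$. Each factor uses the queries of at most two windows, hence at most $2nq=k$ coordinates. Step 3 applies, and averaging over the switching times finishes the proof. □

### B.4 Completing the Proof

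By continuity, choose $p'>p$ with $q\le q_\star(d,p')/160$, keeping $p'<1/3$ if $p<1/3$. If $p'\ge1/3$, use Lemma 4. Otherwise $\ln((1-p')/p')\ge\frac12\ln(1/p')$, and Lemma 3 applies. Either way we obtain a $p'$-hiding pair.

Part 1 follows from Lemma 1 with $\kappa=1$ and $\gamma=3\epsilon$. Part 2 follows with $\kappa=1-p/p'$ and $\gamma=1/4$. □

Finally, identity kernels and the two parity classes form a hiding pair of length $\lfloor(d-1)/q\rfloor$, since some coordinate remains unread. Whenever this length is at least $3$, Lemma 1 forces the exponent of $A$ in Theorem 2 to be at least $\lfloor(d-1)/q\rfloor-1$.

## C Proof of Proposition 1

**Step 1 (Estimation).** For fixed $\pi$ and $h$, rounding the model parameters gives an $\ell_1$ cover of the laws $P_\theta^{\pi,h}$ at scale $\xi/20$. Its size $N$ satisfies $\log N=\tilde O(S^2AH)$.

From $n$ samples, the minimum-distance estimate over $N$ laws has $\ell_1$ error at most three times the best error plus $O(\sqrt{\log(N/\delta)/n})$, with probability $1-\delta$ (Devroye and Lugosi, 2001, Chapter 6). Each estimate therefore takes $\tilde O(S^2AH/\xi^2)$ episodes. The $KH$ estimates give the stated total, which also covers the final evaluations.

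Condition on all estimates being accurate. The true model then survives, so $V_{\theta_k}^{\pi_k}\ge V^*$. Also,
$$\|P_{\theta_k}^{\pi_j,h}-P_*^{\pi_j,h}\|_1\le\xi\qquad(j<k).\tag{3}$$

**Step 2 (Error seminorms).** Let row $x$ of $M_h^\theta$ be the law of the remaining trajectory from $x_h=x$ under uniform play. On row vectors in $\mathbb R^S$, define the seminorm
$$\|b\|_{\theta,h}=\min_{b'}\|bM_h^*-b'M_h^\theta\|_1\le\|b\|_1.$$
For a history $\tau$ of length $h-1$, let $b_\tau^\pi(x)$ be the true probability of $(\tau,x_h=x)$ under $\pi$. Taking $b'$ to be the corresponding vector in model $\theta$ gives
$$\mathcal E_h(\theta,\pi):=\sum_\tau\|b_\tau^\pi\|_{\theta,h}\le\|P_\theta^{\pi,h}-P_*^{\pi,h}\|_1.\tag{4}$$

**Step 3 (Value error).** Fix $\theta$ and $\pi$. Let $v_\tau(x)\in[0,H]$ be the expected remaining reward in model $\theta$, given $\tau$ and $x_h=x$. There is a function $g_\tau$ with $M_h^\theta g_\tau=v_\tau$ and $|g_\tau|\le\Lambda H$.

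Indeed, if $h\le H-L+1$, take a decoding probe. Multiply each term by $U^L$ times the indicator that its queries and $L$ holds were played. If $h>H-L+1$, fewer than $L$ steps remain, and we importance-weight the remaining reward directly.

Set $g=0$ on complete histories. For a next step $\sigma=(Q,o,a)$, let $\pi(\sigma\mid\tau)$ be the product of its query and action probabilities. For a continuation $\omega$, define
$$\tilde g_\tau(\sigma,\omega)=U\pi(\sigma\mid\tau)\big(r_h(\sigma)+g_{\tau\sigma}(\omega)\big).$$
In every model $\theta'$,
$$(M_h^{\theta'}\tilde g_\tau)(x)=\mathbb E_{\theta'}^\pi\big[r_h(\sigma)+(M_{h+1}^{\theta'}g_{\tau\sigma})(x_{h+1})\mid\tau,x_h=x\big].$$
Taking $\theta'=\theta$ shows that $w_\tau=g_\tau-\tilde g_\tau$ lies in the kernel of $M_h^\theta$. Also $|w_\tau|\le3U\Lambda H$. Taking $\theta'$ to be the true model and telescoping gives
$$V_\theta^\pi-V_*^\pi=(P_\theta^{\pi,1}-P_*^{\pi,1})g_\emptyset+\sum_h\sum_\tau b_\tau^\pi M_h^*w_\tau.$$
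The law $P^{\pi,1}_\theta$ does not depend on $\pi$. Thus, for $k\ge2$,
$$V^*-V_*^{\pi_k}\le\Lambda H\xi+3U\Lambda H\sum_h\mathcal E_h(\theta_k,\pi_k).\tag{5}$$

**Step 4 (Few rounds have large error).** Fix $h$, and call $k$ *bad* if $\mathcal E_h(\theta_k,\pi_k)>2S^2\xi$. By Auerbach's lemma, any seminorm on $\mathbb R^S$ admits at most $S$ linear functionals with $\max_i|\varphi_i|\le\|\cdot\|\le\sum_i|\varphi_i|$.

For a bad $k$, we may therefore choose signs so that $z_k=\sum_\tau\pm b_\tau^{\pi_k}$ has $\|z_k\|_{\theta_k,h}>2S\xi$. We also have $\|z_k\|_1\le1$. By (3) and (4), $\|z_k\|_{\theta_j,h}\le\xi$ for all $j>k$.

Maintain a basis of $\mathbb R^S$, starting from $\xi$ times the standard basis. At a bad round, each current basis vector has seminorm at most $\xi$. Hence some coefficient of $z_k$ in this basis exceeds $2$ in absolute value. Replace that basis vector by $z_k$, which at least doubles the absolute determinant.

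The determinant starts at $\xi^S$ and never exceeds $1$ in absolute value. So there are at most $S\log_2(1/\xi)$ bad rounds for each $h$, and some $k\ge2$ is bad for no $h$. By (5), its policy loses at most $7U\Lambda H^2S^2\xi=\epsilon/2$. The final selection loses at most another $\epsilon/2$. □

## D Proof of Theorem 2

We use the following result of Buhrman et al. (1999, Theorem 3). For $0<\eta\le1/3$, a quantum algorithm with $O(\sqrt{d\ln(1/\eta)})$ queries finds a $1$ in any nonzero $e\in\{0,1\}^d$ with probability at least $1-\eta$. After verifying its answer with one more query, it always reports "none" on $e=0$.

**Lemma 5.** *For some $k=O(\sqrt{d\ln(1/\eta)})$, there is a function $\Phi:(\{0,1\}^d)^k\to[-1,1]$, affine in each argument, with $\Phi(0,\dots,0)=1$ and $|\Phi(e,\dots,e)|\le\eta$ for $e\ne0$.*

*Proof.* The unitary query matrix $|i,b\rangle\mapsto|i,b\oplus e_i\rangle$ is affine in $e$. Suppose that the algorithm makes $T$ queries, and let $\Psi(e^1,\dots,e^T)$ be its final unit vector when query $t$ uses $e^t$. Let $\Pi$ project onto the answer "none". Take $k=2T$ and
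$$\Phi=\operatorname{Re}\langle\Psi(e^1,\dots,e^T),\Pi\Psi(e^{T+1},\dots,e^{2T})\rangle.\qquad\square$$

The Fourier expansion of $\Phi$ has at most $(d+1)^k$ terms. Each is bounded by $1$ and uses at most one coordinate of each argument.

**Step 1 (Rounds).** We distinguish two cases.

- *Slow case, $\lambda\le1/40$.* Take $\eta=1/20$ and $n=\lceil2k/q\rceil$. For large $C$ we have $q\ge80k\lambda$, so $p^n\ge0.95$. Put $a=0.9$ and $\beta=0.1$.
- *Fast case, $\lambda>1/40$.* Take $\eta=p^2/6$ and $n=1$. Now $k=O(q_\star)$, so $q\ge2k$ for large $C$. Put $a=p$ and $\beta=\eta$.

In both cases $\beta\le a^2/6$ and $nq\ge2k$. A round consists of $n$ holds, and so has $nq$ query slots. Reserve $k$ slots for checking. Use the other $nq-k$ slots to read new coordinates. After $m=\lceil d/(nq-k)\rceil$ rounds, each coordinate has been read once, producing a vector $\hat y$. The total length is $L=nm\le2d/q+n=O(d/q)$.

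Let $e(x,y)\in\{0,1\}^d$ mark the coordinates where $x$ and $y$ differ. For a target $y$, define $W_j^y$ as the product of two factors. The first is the indicator that the reads in round $j$ agree with $y$. The second is $\Phi$ evaluated on the patterns $e(x_t,y)$ at the times of that round's $k$ checking slots.

Let $z_j$ be the first state of round $j$. Let $\zeta_j=\eta$ if the $n$ states in that round coincide, and $\zeta_j=1$ otherwise. Then
$$|W_j^y|\le\zeta_j\ \text{ if }z_j\ne y,\qquad\mathbb E[\zeta_j\mid\text{the path up to }z_j]\le\beta.\tag{6}$$

**Step 2 (The diagonal).** Put $f_j^y(x)=\mathbb E[\prod_{i\ge j}W_i^y\mid z_j=x]$ and $f_{m+1}^y=1$. We prove by backward induction that
$$f_j^y(y)\ge\tfrac a2f_{j+1}^y(y)>0,\qquad|f_j^y(x)|\le\tfrac a3f_j^y(y)\quad(x\ne y).\tag{7}$$
We use only that $\|f_{j+1}^y\|_\infty=f_{j+1}^y(y)>0$ and $f_{j+1}^y\ge-\frac a3f_{j+1}^y(y)$. Both also hold for $f_{m+1}^y$.

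Start at $y$. In the slow case, with probability at least $0.95$ the state stays there until the next round starts, and then $W_j^y=1$. Hence $f_j^y(y)\ge0.9f_{j+1}^y(y)$. In the fast case, $W_j^y=1$ surely, so $f_j^y(y)\ge(p-p/3)f_{j+1}^y(y)$. This proves the first inequality.

For $x\ne y$, (6) gives $|f_j^y(x)|\le\beta f_{j+1}^y(y)\le(2\beta/a)f_j^y(y)$. This proves the second.

**Step 3 (The off-diagonal entries).** Let $G(x,y)=f_1^y(x)$. For $y\ne x$, split the paths according to the first $j\in\{2,\dots,m\}$ with $z_j=y$. By (6) and (7), the contribution of a given $j$, divided by $G(y,y)$, has absolute value at most
$$(2/a)^{j-1}\,\mathbb E_x\Big[\mathbf 1\{z_j=y\}\prod_{i<j}\zeta_i\Big].$$
The corresponding bound for paths with no such $j$ is $(2/a)^m\mathbb E_x[\mathbf 1\{\hat y=y\}\prod_{i\le m}\zeta_i]$. Summing over $y$ removes the indicators:
$$\sum_{y\ne x}\frac{|G(x,y)|}{G(y,y)}\le\sum_{i=1}^m(2\beta/a)^i\le\frac12.$$
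Since $G(y,y)\ge(a/2)^m$, the matrix $G$ is invertible, with $\|G^{-1}\|_\infty\le2(2/a)^m$. Here $\|\cdot\|_\infty$ is the maximum absolute row sum.

**Step 4 (The probe).** Given $|f|\le1$, put $c=G^{-1}f$ and $F=\sum_yc(y)\prod_jW_j^y$. Its conditional expectation is $f$. Only $y=\hat y$ contributes to the sum. Expanding the $m$ copies of $\Phi$ therefore writes $F$ as a probe of weight at most
$$B=2(2/a)^m(d+1)^{km}.$$
We have $km\le qL=O(d)$. Also $m\ln(2/a)=O(d)$, using $\lambda=O(q^2/d)$ in the fast case. Thus $B=d^{O(d)}$. Since $U\le Ad^q$ and $L=O(d/q)$, Proposition 1 gives the theorem. □

## E Proofs of Theorem 3 and Remark 1

### E.1 The Upper Bounds

We first find a polynomial $\varphi$ on $\{0,1\}^d$, of degree at most $k$, such that
$$2k+1\le q,\qquad\varphi(0)=1,\qquad\eta:=\max_{e\ne0}|\varphi(e)|<\frac p{1-p}.$$

- If $p>1/2$, take $\varphi=1$ and $k=0$.
- If $0\le\ell\le1$, take $k=\lfloor\sqrt{d\ell}\rfloor+1$ and $\varphi(e)=T_k\big(\frac{d+1-2|e|}{d-1}\big)/T_k\big(\frac{d+1}{d-1}\big)$, where $T_k$ is the Chebyshev polynomial. The denominator is at least $1+2k^2/(d-1)>1+2\ell\ge e^\ell$.
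- If $\ell>1$, take $\varphi(e)=\Phi(e,\dots,e)$ from Lemma 5 with error $p$. Its degree is $O(\sqrt{d\ell})$.

Let $P$ be the hold kernel, and put $M(x,y)=P(x,y)\varphi(e(x,y))$. Then $\|I-M\|_\infty\le(1-p)(1+\eta)<1$. Choose $n$, depending only on $d$ and $p$, so that
$$R=I-(I-M)^n=\sum_{j=1}^n(-1)^{j+1}\tbinom njM^j$$
satisfies $\|R-I\|_\infty\le1/(3d)$.

Let $D_{i,c}$ be multiplication by $\mathbf 1\{x_i=c\}$, and define the columns
$$G(\cdot,y)=D_{1,y_1}RD_{2,y_2}R\cdots RD_{d,y_d}\mathbf 1.$$
Replacing every $R$ by $I$ gives the identity matrix. Expanding $R=I+(R-I)$ and using $\sum_cD_{i,c}=I$ gives
$$\|G-I\|_\infty\le(1+1/(3d))^{d-1}-1<1/2.$$
So every $|f|\le1$ equals $Gc$ for some $|c|\le2$.

Now expand each $R$ in positive powers of $M$. This writes $(Gc)(x)$ as a linear combination of expectations
$$\mathbb E_x\Big[c\big((x_{t_1})_1,\dots,(x_{t_d})_d\big)\prod_{t<t_d}\varphi(e(x_t,x_{t+1}))\Big],\qquad1=t_1<\dots<t_d\le nd.$$
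After expanding $\varphi$ into monomials, each term uses at most $2k+1$ coordinates per step. The length and weight of this probe are bounded in terms of $d$ and $p$ alone. Proposition 1 proves tractability.

### E.2 The Lower Bounds

If $q\le\sqrt{d\ell}/10$, apply Lemmas 3 and 1.

If $q=1$ and $p\le1/2$, use two bits, as in the example of Shi et al. (2023), and keep the other coordinates constant. Let $\mu^+$ be uniform on $\{00,11\}$ and $\mu^-$ uniform on $\{01,10\}$. Let hold flip both bits with probability $1/2$. Under either law, each read of these bits is an independent fair coin. This is a hiding pair with a single kernel, so Lemma 1 applies. □

### E.3 Proof of Remark 1

Take $L=S$ and $q=1$. Let $W_t$ be the space of conditional expectations, given $x_t$, of probes on steps $t,\dots,L$. The space $W_L$ contains the constants, and $W_t=\sum_{i,c}D_{i,c}P_tW_{t+1}$, where $P_t$ is the hold kernel.

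For $p>1/2$, the matrix $P_t$ is invertible. Thus $W_t\supseteq P_tW_{t+1}$ has dimension at least $\dim W_{t+1}$. If the dimensions are equal, then $W_t=P_tW_{t+1}$ is closed under every $D_{i,c}$. Since it contains the constants, it is then the whole function space. The dimension therefore grows at each step until it reaches $S$.

It follows that the map from probes to conditional expectations is surjective. It depends continuously on the kernels, which range over a compact set. So the required weight is bounded in terms of $(d,p,|\Sigma|)$, and Proposition 1 applies. □
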